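\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\spX}{\mathcal{X}}
\newcommand{\spY}{\mathcal{Y}}
\newcommand{\spZ}{\mathcal{Z}}
\newcommand{\spH}{\mathcal{H}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\opP}{\mathfrak{P}}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\opC}{\mathfrak{C}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfPsi}{\mathbf{\Psi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
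\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Generic Rate and Convergence of Derivatives\\
for the cLiGME Proximal Splitting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the convexly constrained LiGME (cLiGME) model, the proximal splitting
algorithm of [Yata, Yamagishi, Yamada, 2021] converges to a global minimizer
for each fixed observation. In this paper, we strengthen this theorem, with
the same algorithm and step sizes, for all semialgebraic seed functions and
constraints. Outside a closed null set of observations and hyperparameters,
we show that (i) the squared error of the fitted vector is
$O(k^{-2-2a})$ for some $a>0$, (ii) the iterates are locally Lipschitz in the
data, uniformly in the iteration number $k$, and (iii) the derivatives of the
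fitted vector converge to those of the exact solution. For an injective
observation operator, (i) and (iii) hold for the estimate itself. We assume no
contraction, uniqueness or strict complementarity. Examples show that neither
the null set nor the semialgebraicity can be removed from the theorem.
\end{abstract}

\section{Introduction}
Consider the recovery of $x^\star\in\spX$ from a noisy linear observation
$y=Ax^\star+\varepsilon\in\spY$, where $\spX$ and $\spY$ are finite
dimensional real Hilbert spaces. When $\opL x^\star$ is sparse or of low rank
for a known linear operator $\opL$, the least-squares term is usually combined
with a convex penalty $\Psi\circ\opL$. Such a penalty shrinks large
components. The GMC penalty \cite{GMC} and its extension, the Linearly
involved Generalized Moreau Enhanced (LiGME) model \cite{LiGME}, reduce this
bias by replacing the seed function $\Psi$ with
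\[
 \Psi_B(z):=\Psi(z)-\min_{v}\Big[\Psi(v)+\tfrac12\norm{B(z-v)}^2\Big].
\]
Yata, Yamagishi and Yamada \cite{cLiGME} added hard convex constraints and
obtained the cLiGME model
\begin{equation}\label{eq:model}
 \minimize_{\opC x\in\bfC}\ \tfrac12\norm{y-Ax}^2+\mu\Psi_B(\opL x).
\end{equation}
Under the overall convexity condition $A^*A\succeq\mu\opL^*B^*B\opL$, their
main theorem gives a proximal splitting algorithm whose iterates $x_k$
converge to a global minimizer $x^\diamond$. It has since been extended to
constraints enforced at every iteration \cite{EA} and to non-quadratic data
fidelities \cite{SCF}. These theorems assert convergence for one fixed
observation and one fixed choice of the hyperparameters.

Two questions remain. The first is how fast the estimate converges. General
theory gives a linear rate under metric subregularity \cite{LFP}, which covers
polyhedral models. For general semialgebraic data it gives
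$\norm{x_k-x^\diamond}=O(k^{-b})$, where $b>0$ may be very small \cite{BLT}.
Accelerated primal-dual methods guarantee $O(1/k)$ for this distance, by using
strong convexity and varying step sizes \cite{CP}.

The second question is how $x_k$ behaves as a function of $y$ and of
hyperparameters such as $\mu$. Risk estimates and gradient-based tuning need
derivatives of the estimator, which are commonly approximated by
differentiating the iterates \cite{SUGAR}. Convergence of the iterates does
not justify this practice. The known justifications use a contraction property
\cite{Gilbert,BPV}, smoothness and strong convexity \cite{BCP}, or a
nondegenerate solution with a positive definite reduced Hessian
\cite{Bertrand,MO}. Such conditions need not hold for \eqref{eq:model}. For
instance, the adjoint of the two-dimensional difference operator has a
nontrivial null space, so the fixed points of the algorithm need not be
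isolated even if the minimizer is unique.

In this paper, we address both questions for the unmodified algorithm of
\cite{cLiGME}. We assume that $\Psi$ and $\bfC$ are semialgebraic, which
admits the $\ell_1$, group and nuclear norms, as well as polyhedra, balls and
semidefinite cones. For all data outside a closed null set, we prove
\[
 \norm{Ax_k-Ax^\diamond}=O(k^{-1-a})\quad(a>0)
 \qquad\text{and}\qquad (Ax_k)'\to(Ax^\diamond)',
\]
together with a Lipschitz bound on $x_k$ that is independent of $k$ (see
Theorem~\ref{thm:main}). To our knowledge, these conclusions are new even for
the convex penalty obtained with $B=\mathrm O$. The main tools are a Lipschitz
vector field that transports approximate fixed points when the data move (see
Lemma~\ref{lem:lift}) and a linear error bound for $Ax$ (see
Proposition~\ref{prop:eb}). Generic sensitivity of exact solutions was studied
by tame geometry in \cite{DIL,Vaiter}. The perturbations in \cite{DIL} include
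all linear tilts and all shifts of the composite term, whereas here it
suffices to perturb $y$. We rely on Lipschitz stratifications
\cite{Mostowski,Parusinski,NV}, which were applied to subgradient sequences in
\cite{LaiSong}. Section~\ref{sec:examples} examines the assumptions through
examples, and the appendices contain the proofs.

\section{Preliminaries}
All spaces are finite dimensional real Hilbert spaces. We write $L^*$ for the
adjoint of a linear operator $L$. For $L\succ\mathrm O$, we set
$\ip{x}{y}_L:=\ip{x}{Ly}$ and $\norm{x}_L:=\ip{x}{x}_L^{1/2}$. The class of
proper lower semicontinuous convex functions on $\spZ$ is $\Gamma_0(\spZ)$.
The conjugate, subdifferential and proximity operator of such a function $f$
are $f^*$, $\partial f$ and $\prox_f$. The indicator function of $\bfC$ is
$\iota_\bfC$.

A set is \emph{semialgebraic} if it is a finite union of sets defined by
finitely many polynomial equations and inequalities. A map is semialgebraic if
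its graph is. An open semialgebraic subset of an open set $\Pi$ is called
\emph{generic} if its complement in $\Pi$ is Lebesgue null. Finite
intersections of generic sets are generic. We use the following standard tools
\cite{BCR,vdD}: the Tarski--Seidenberg principle, semialgebraic choice, cell
decomposition and the semialgebraic Sard theorem. Every semialgebraic map on an
open set is $C^1$ on a generic subset. A semialgebraic function of small $t>0$
is a convergent Puiseux series, which may be differentiated termwise.

A locally Lipschitz semialgebraic map $F$ has, at every point, one-sided
directional derivatives
$F'(\xi;\eta):=\lim_{t\downarrow0}(F(\xi+t\eta)-F(\xi))/t$, and these obey the
chain rule. We also need the following deeper result.

\begin{fact}[Lipschitz stratification \cite{Mostowski,Parusinski,NV}]
\label{fact:strat}
Let $X$ be a compact semialgebraic set, and let finitely many semialgebraic
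subsets of $X$ be given. There is a finite partition of $X$ into semialgebraic
$C^2$ submanifolds, called strata, with the following properties. Each given
subset is a union of strata. The union $X^j$ of the strata of dimension at
most $j$ is closed, and each $j$-dimensional stratum is open in $X^j$. Every
Lipschitz vector field on $X^j$ tangent to the strata extends to a Lipschitz
vector field on $X$ tangent to the strata.
\end{fact}

\section{cLiGME model and generic convergence of its algorithm}
\subsection{cLiGME model with variable data}
We collect the hyperparameters in a variable $\vartheta$. Its space may have
dimension zero, in which case only $y$ varies.

\begin{problem}[A semialgebraic family of cLiGME models]\label{prob}
Fix a linear operator $A:\spX\to\spY$, a number $\kappa>1$, a nonempty closed
convex set $\bfC\subset\mathfrak Z$, and an even, coercive, finite-valued
$\Psi\in\Gamma_0(\spZ)$. Assume that $\Psi$ and $\bfC$ are semialgebraic. Let
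the linear operators $B:\spZ\to\tilde{\spZ}$, $\opL:\spX\to\spZ$,
$\opC:\spX\to\mathfrak Z$ and the numbers $\mu,\sigma,\tau>0$ be locally
Lipschitz semialgebraic functions of $\vartheta$ in an open semialgebraic set
$\Theta$. Put $\spZ_c:=\spZ\times\mathfrak Z$, $\opL_cx:=(\opL x,\opC x)$ and
$\bfPsi:=\Psi\oplus\iota_\bfC$. For every $\vartheta\in\Theta$, assume
\begin{gather}
 Q:=A^*A-\mu\opL^*B^*B\opL\succeq\mathrm O,\qquad
 0\in\operatorname{ri}(\bfC-\operatorname{ran}\opC),\label{eq:cond}\\
 \sigma\Id-\tfrac\kappa2A^*A-\mu\opL_c^*\opL_c\succ\mathrm O,\qquad
 \tau\ge\big(\tfrac\kappa2+\tfrac2\kappa\big)\mu\norm{B}_{\rm op}^2.
 \label{eq:step}
\end{gather}
For $\pi=(y,\vartheta)\in\Pi:=\spY\times\Theta$, find a point of the solution
set $\setS(\pi)$ of \eqref{eq:model}, which is assumed to be nonempty.
\end{problem}

\begin{remark}[On the assumptions]
For fixed $\vartheta$, semialgebraicity is the only addition to the setting of
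\cite[Theorem~1]{cLiGME}, where the existence of a minimizer is implicit. A
minimizer exists if
$\operatorname{null}A\cap\operatorname{null}\opL=\{0\}$ or if the feasible set
is bounded \cite[Theorem~1]{SCF}.
\end{remark}

Let $\spH:=\spX\times\spZ\times\spZ_c$ and $\Xi(x,v,w):=x$. The operator of
\cite{cLiGME} is $T_\pi:(x,v,w)\mapsto(x^+,v^+,w^+)$, where\footnote{We restore
the factor $1/\sigma$ in front of $A^*y$, which is omitted in the formula
printed in the arXiv version of \cite{cLiGME}.}
\begin{align*}
 x^+&:=x-\tfrac1\sigma\big(Qx+\mu\opL^*B^*Bv+\mu\opL_c^*w-A^*y\big),\\
 v^+&:=\prox_{\frac\mu\tau\Psi}\big(v+\tfrac\mu\tau B^*B(\opL(2x^+-x)-v)\big),\\
 w^+&:=(\Id-\prox_{\bfPsi})\big(w+\opL_c(2x^+-x)\big).
\end{align*}
The map $T:(h,\pi)\mapsto T_\pi h$ is semialgebraic. It is also locally
Lipschitz, since the resolvent identity gives
$\norm{\prox_{\gamma\Psi}z-\prox_{\gamma'\Psi}z}
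\le|1-\gamma'/\gamma|\,\norm{z-\prox_{\gamma\Psi}z}$.
For an initial point $h_0$ independent of $\pi$, we write
\[
 h_k(\pi):=T_\pi^kh_0,\qquad x_k(\pi):=\Xi h_k(\pi).
\]

\begin{fact}[{Pointwise convergence \cite[Theorem~1]{cLiGME}}]\label{fact:source}
In Problem~\ref{prob}, $\setS(\pi)=\Xi(\fix T_\pi)$ and
\[
 \opP:=\begin{bmatrix}
 \sigma\Id&-\mu\opL^*B^*B&-\mu\opL_c^*\\
 -\mu B^*B\opL&\tau\Id&\mathrm O\\
 -\mu\opL_c&\mathrm O&\mu\Id
 \end{bmatrix}\succ\mathrm O .
\]
The operator $T_\pi$ is averaged nonexpansive for $\norm{\cdot}_\opP$, and
$h_k(\pi)$ converges to some $h^\diamond(\pi)\in\fix T_\pi$. In particular,
$x_k(\pi)\to x^\diamond(\pi):=\Xi h^\diamond(\pi)\in\setS(\pi)$.
\end{fact}

For $h=(x,v,w)$, define the convex-concave function
\[
 \Phi_\pi(h):=\tfrac12\ip{x}{Qx}-\ip{y}{Ax}+\mu\ip{B\opL x}{Bv}
 +\mu\ip{\opL_cx}{w}-\tfrac\mu2\norm{Bv}^2-\mu\Psi(v)-\mu\bfPsi^*(w)
\]
and its saddle subdifferential
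$M_\pi(h):=\{\nabla_x\Phi_\pi(h)\}\times\partial_{(v,w)}(-\Phi_\pi)(h)$, which
is empty where $\Phi_\pi$ is infinite. Put
$N:=\operatorname{diag}(Q,\mu B^*B,\mathrm O)$. The next lemma is the
forward-backward estimate of \cite{Condat,Vu}, with the dependence on $y$
retained.

\begin{lemma}[One step with two observations]\label{lem:step}
In Problem~\ref{prob}, we have
\begin{equation}\label{eq:incl}
 (\opP-N)(h-T_\pi h)\in M_\pi(T_\pi h)\qquad(h\in\spH).
\end{equation}
Moreover, with $\nu:=1-1/\kappa$, $d:=h-\tilde h$ and
$d^+:=T_{(y,\vartheta)}h-T_{(y+u,\vartheta)}\tilde h$,
\begin{equation}\label{eq:two}
 \norm{d^+}_\opP^2+\nu\norm{d-d^+}_\opP^2
 \le\norm{d}_\opP^2-2\ip{u}{A\Xi d^+}.
\end{equation}
\end{lemma}

\subsection{Properties that hold for generic data}
In the following lemma, $\zeta$ plays the role of a residual. The lemma lets
us move the data while the residual changes at a rate bounded by a multiple of
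its own size.

\begin{lemma}[Lipschitz transport]\label{lem:lift}
Let $\spK$ be a finite dimensional space and
$\setG\subset\spH\times\Pi\times\spK$ a semialgebraic set. There are a generic
$\Omega\subset\Pi$ and linear operators $\Lambda(h,\pi,\zeta)$ and
$\Lambda^\circ(h,\pi,\zeta)$, mapping parameter directions into $\spH$ and
$\spK$ respectively, such that:
\begin{enumerate}[\upshape(a)]
\item $\Lambda$ and $\Lambda^\circ$ are locally Lipschitz on
$\spH\times\Omega\times\spK$, and $\Lambda^\circ(h,\pi,0)=\mathrm O$.
\item For $(h,\pi,\zeta)\in\setG$ with $\pi\in\Omega$ and any direction
$\dot\pi$, there is a $C^1$ curve $(h(t),\pi+t\dot\pi,\zeta(t))$ in $\setG$,
defined for small $|t|$, which passes through $(h,\pi,\zeta)$ at $t=0$ with
\[
 \dot h(0)=\Lambda(h,\pi,\zeta)\dot\pi,\qquad
 \dot\zeta(0)=\Lambda^\circ(h,\pi,\zeta)\dot\pi .
\]
If $\zeta=0$, then $\zeta(t)\equiv0$.
\end{enumerate}
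\end{lemma}

The operator $M_\pi$ need not be metrically subregular. Nevertheless, the
fitted vector generically obeys a linear error bound.

\begin{proposition}[Generic error bound for the fitted vector]\label{prop:eb}
In Problem~\ref{prob}, there are a generic $\Omega\subset\Pi$ and a $C^1$ map
$p:\Omega\to\spY$ with $A\setS(\pi)=\{p(\pi)\}$. For every closed ball
$U\subset\Omega$ and every $K>0$, there is $C>0$ such that
\[
 \norm{A\Xi h-p(\pi)}\le C\norm{s}
 \qquad\text{whenever }\pi\in U,\ s\in M_\pi(h),\ \norm h+\norm s\le K .
\]
\end{proposition}

To sum the transport errors along an orbit, we need an auxiliary estimate that
is uniform in the data.

\begin{lemma}[Locally uniform decay of the steps]\label{lem:decay}
In Problem~\ref{prob}, there is a generic $\Omega\subset\Pi$ such that, for
every $h_0\in\spH$ and every closed ball $U\subset\Omega$, there are $C,a>0$
with
\[
 \norm{h_k(\pi)}\le C,\qquad
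 \norm{h_{k+1}(\pi)-h_k(\pi)}\le Ck^{-1-a}\qquad(\pi\in U,\ k\ge1).
\]
\end{lemma}

\subsection{Convergence of the estimates and of their derivatives}
We can now state the main result.

\begin{theorem}[Generic rate, stability and convergence of derivatives]
\label{thm:main}
In Problem~\ref{prob}, there are a generic $\Omega\subset\Pi$ and a $C^1$ map
$p:\Omega\to\spY$ with $A\setS(\pi)=\{p(\pi)\}$ for which the following holds.
For every initial point $h_0\in\spH$ and every closed ball $U\subset\Omega$,
there are $C,a>0$ such that:
\begin{enumerate}[\upshape(a)]
\item For all $\pi\in U$ and $k\ge1$,
\[
 \norm{Ax_k(\pi)-p(\pi)}\le Ck^{-1-a}.
\]
\item For all $\pi,\tilde\pi\in U$ and $k\ge1$,
\[
 \norm{h_k(\pi)-h_k(\tilde\pi)}\le C\norm{\pi-\tilde\pi},\qquad
 \norm{h_k(\pi)-h^\diamond(\pi)}\le Ck^{-a}.
\]
Hence the minimizer $x^\diamond$ selected by the algorithm is locally
Lipschitz on $\Omega$.
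\item For every $\pi\in\Omega$ and every direction $\dot\pi$,
\[
 \lim_{k\to\infty}Ax_k'(\pi;\dot\pi)=Dp(\pi)\dot\pi .
\]
Moreover, $Ax_k\to p$ in the Sobolev space $W^{1,q}_{\rm loc}(\Omega)$ for
every $q\in[1,\infty)$.
\item If $A$ is injective, then $x^\diamond$ is $C^1$ on $\Omega$, and
{\upshape(a)} and {\upshape(c)} hold with $(x_k,x^\diamond)$ in place of
$(Ax_k,p)$.
\item Suppose that $\Psi$ is piecewise linear-quadratic, $\bfC$ is polyhedral
and only $y$ varies. Then, for arbitrary $A$, the derivative $h_k'(y;\dot y)$
converges for all $y\in\Omega$ and all $\dot y$, and $h_k\to h^\diamond$ in
$W^{1,q}_{\rm loc}(\Omega)$ for every $q\in[1,\infty)$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} computes the derivatives in Theorem~\ref{thm:main}
together with the iterates.

\begin{algorithm}[H]
\caption{The iteration of \cite{cLiGME} and its derivative in a direction
$\dot\pi$}\label{alg}
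\begin{algorithmic}
\State Take any $h_0\in\spH$ and set $\dot h_0\gets0$.
\For{$k=0,1,2,\dots$}
\State $h_{k+1}\gets T_\pi h_k$
\State $\dot h_{k+1}\gets T'\big((h_k,\pi);(\dot h_k,\dot\pi)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Consequences for parameter selection]
Fix $\vartheta$, and let $\varepsilon$ be white Gaussian noise of variance
$\varsigma^2$. Almost surely, $y\in\Omega$ and every $x_k$ is differentiable
at $y$. By Theorem~\ref{thm:main}(a) and (c), Stein's risk estimate computed
from the $k$-th iterate,
\[
 \norm{Ax_k(y)-y}^2+2\varsigma^2\operatorname{div}(Ax_k)(y)
 -\varsigma^2\dim\spY,
\]
converges almost surely to the same expression for the exact cLiGME estimator.
If $\vartheta$ also varies, then on $\Omega$ the directional derivatives of
any $C^1$ loss of $Ax_k$ converge to those of the loss of $p$.
\end{remark}

\section{Examples}\label{sec:examples}
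\begin{example}[Models covered by the theorem]
The image restoration model in \cite[Sec.~IV]{cLiGME} uses the $\ell_1$ norm,
a box constraint and linear equalities, so Theorem~\ref{thm:main}(e) applies
to it. Parts (a)--(d) remain valid with the isotropic total variation or the
nuclear norm as the seed, and with ball or semidefinite constraints satisfying
\eqref{eq:cond}. The operator $Q$ may be singular in all these cases.
\end{example}

\begin{example}[The null set cannot be removed]
On $\setR$, take $A=\opL=B=\mu=1$, $\Psi=|\cdot|$ and no constraint. The
minimizer is $0$ for $|y|<1$ and $y$ for $|y|>1$. Since it jumps at $y=\pm1$,
none of (a), (b) and (c) holds on a neighborhood of these points.
\end{example}

\begin{example}[Semialgebraicity cannot be removed]
Let $\spX=\spZ=\setR^2$, $\spY=\setR$, $A=[1\ \ 0]$, $\opL=\Id$,
$B=\mathrm O$, $\mathfrak Z=\{0\}$ and $(\mu,\sigma,\tau,\kappa)=(1,3,1,2)$.
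Put $t_k:=(2/3)^k$. Choose smooth even functions $\chi_k:\setR\to[0,1]$
$(k\ge1)$ with disjoint compact supports that avoid $0$, such that $\chi_k=1$
near $t_k$. Let $\omega$ be an even periodic function whose derivative is a
triangular wave with slopes $\pm1/4$. Set
\[
 \Psi(s,t):=\tfrac12(s^2+t^2)
 +\sum_{k\ge1}\epsilon_k^2\,\chi_k(t)\,\omega(s/\epsilon_k).
\]
Take $\epsilon_k>0$ so small that the $k$-th term has $C^1$ norm at most
$2^{-k}$ and a Hessian of norm at most $1/2$ almost everywhere. Then $\Psi$ is
even and strongly convex, with a Lipschitz gradient, and all assumptions of
Problem~\ref{prob} hold except semialgebraicity. Since
$\nabla\Psi(s,0)=(s,0)$, the minimizer is $(y/2,0)$, and $Dp\equiv1/2$.

The variable $v$ does not affect $(x,w)$. With
$z_{k+1}:=\prox_\Psi(2x_{k+1}-x_k+w_k)$, the iteration reads
\begin{equation}\label{eq:ex}
 3(x_{k+1}-x_k)=A^*(y-Ax_k)-w_k,\quad
 z_{k+1}+w_{k+1}=2x_{k+1}-x_k+w_k,\quad w_{k+1}=\nabla\Psi(z_{k+1}).
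\end{equation}
Start from $x_0=w_0=(0,1)$. We have
$\nabla\Psi(s,t_k)=(s+\epsilon_k\omega'(s/\epsilon_k),t_k)$. By induction, the
second coordinates of $x_k,w_k,z_k$ therefore equal $t_k$, and the first
coordinates are locally piecewise affine in $y$. Let
$\dot x_k,\dot w_k,\dot z_k$ be the right derivatives of the first
coordinates. If $\dot x_k\to1/2$, the first two equations in \eqref{eq:ex}
give $\dot w_k\to1/2$ and $\dot z_k\to1/2$. The third gives
$|\dot w_k-\dot z_k|=|\dot z_k|/4$, a contradiction. Thus the conclusion of
Theorem~\ref{thm:main}(c) fails at \emph{every} $y$.
\end{example}

\section{Conclusion}
For semialgebraic cLiGME models and generic data, we showed that the fitted
vectors produced by the algorithm of \cite{cLiGME} converge faster than $1/k$,
that their derivatives converge, and that the selected minimizer is locally
Lipschitz in the data. The constants $C$ and $a$ are not explicit. Outside the
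cases (d) and (e) of Theorem~\ref{thm:main}, we proved that the derivatives of
$x_k$ are bounded, but we leave open whether their components in
$\operatorname{null}A$ converge.

\appendices
\section{Proof of Lemma~\ref{lem:step}}
We have $M_\pi(h)=Nh+M^0(h)-(A^*y,0,0)$, where
\[
 M^0(x,v,w):=\mu\big(\opL^*B^*Bv+\opL_c^*w,\ \partial\Psi(v)-B^*B\opL x,\
 \partial\bfPsi^*(w)-\opL_cx\big).
\]
This is a skew linear operator plus a convex subdifferential, so it is
monotone. Since $\Id-\prox_\bfPsi=\prox_{\bfPsi^*}$, the three updates
defining $h^+=T_\pi h$ are the three rows of
\[
 \opP(h-h^+)-Nh+(A^*y,0,0)\in M^0(h^+).
\]
This proves \eqref{eq:incl}. Monotonicity of $M^0$ then yields
\begin{equation}\label{eq:mono}
 \ip{d-d^+}{d^+}_\opP-\ip{Nd}{d^+}-\ip{u}{A\Xi d^+}\ge0 .
\end{equation}
Next, $\opP\succeq\frac\kappa2N$, because \eqref{eq:step} gives
\begin{align*}
 \norm h_\opP^2-\tfrac\kappa2\ip{h}{Nh}
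 ={}&\ip{x}{(\sigma\Id-\tfrac\kappa2A^*A-\mu\opL_c^*\opL_c)x}
 +\mu\norm{w-\opL_cx}^2\\
 &+\tfrac{\kappa\mu}2\norm{B\opL x-\tfrac2\kappa Bv}^2
 +\tau\norm v^2-\big(\tfrac\kappa2+\tfrac2\kappa\big)\mu\norm{Bv}^2\ge0 .
\end{align*}
As $N\succeq\mathrm O$, it follows that
$-\ip{Nd}{d^+}\le\frac14\ip{N(d-d^+)}{d-d^+}
\le\frac1{2\kappa}\norm{d-d^+}_\opP^2$.
Insert this bound and the identity
$2\ip{d-d^+}{d^+}_\opP=\norm d_\opP^2-\norm{d^+}_\opP^2-\norm{d-d^+}_\opP^2$
into \eqref{eq:mono} to obtain \eqref{eq:two}. \qed

\section{Proof of Lemma~\ref{lem:lift}}
Map the ambient vector space of $(h,\pi,\zeta)$ onto its open unit ball by the
semialgebraic diffeomorphism $\xi\mapsto\xi/\sqrt{1+\norm\xi^2}$. Apply
Fact~\ref{fact:strat} to the closed ball, with the open ball and the images of
$\setG$ and $\{\zeta=0\}$ as the given subsets. Pulling back gives a
stratification of the ambient space in which $\setG$ and $\{\zeta=0\}$ are
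unions of strata.

Every vector tangent to a stratum is the value of a locally Lipschitz field
tangent to all strata. To see this, work in the ball. Extend the vector to a
$C^1$ tangent field with small compact support in its stratum, of dimension
$j$ say. Extend this field by zero to $X^j$, apply Fact~\ref{fact:strat}, and
pull back.

Consider the projection $(h,\pi,\zeta)\mapsto\pi$ on each stratum, and remove
from $\Pi$ the closure of all its critical values. By the semialgebraic Sard
theorem, the remaining set $\Omega$ is generic. At a point over $\Omega$,
choose tangent vectors that project to a basis of the parameter space, and
extend them as above. Near this point, the matrix of their $\pi$-components is
invertible and its inverse is Lipschitz. Multiplying by the inverse gives a
Lipschitz family of linear maps
\[
 \dot\pi\mapsto(\Lambda\dot\pi,\dot\pi,\Lambda^\circ\dot\pi)
\]
with values tangent to the strata. Convex combinations of such families have
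the same form and remain tangent. A smooth partition of unity therefore gives
one locally Lipschitz family on $\spH\times\Omega\times\spK$.

A stratum that meets $\{\zeta=0\}$ is contained in it, which proves (a). For
(b), the projection is a submersion on the stratum through the given point.
This stratum thus has local coordinates whose first block is $\pi$. In these
coordinates, take the straight line with the prescribed velocity. \qed

\section{Proof of Proposition~\ref{prop:eb}}
By \eqref{eq:incl}, fixed points of $T_\pi$ are zeros of $M_\pi$, and hence
saddle points of $\Phi_\pi$. Let $V(\pi)$ be the saddle value, and let
$\bar h(\pi)$ be the fixed point of least norm. Both are semialgebraic. Apply
Lemma~\ref{lem:lift}, with $\zeta=(s,\phi)\in\spH\times\setR$, to
\[
 \setG:=\{(h,\pi,s,\phi)\mid s\in M_\pi(h),\ \phi=\Phi_\pi(h)-V(\pi)\}.
\]
Shrink $\Omega$ so that $\bar h$ is continuous on it. Write $h=(x,z)$ with
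$z=(v,w)$, and accordingly $s=(s_x,s_z)$.

Take a point of $\setG$ over $\Omega$, a vector $u\in\spY$, and the curve of
Lemma~\ref{lem:lift}(b) for $\dot\pi=(u,0)$. The only nonsmooth term of
$\Phi_\pi$ is $-F(z)$, where $F(z):=\mu\Psi(v)+\mu\bfPsi^*(w)$. Since $s(t)$
and $h(t)$ are continuous, the inclusion defining $\setG$ supplies
subgradients $\eta(t)\in\partial F(z(t))$ that are continuous in $t$. The
inequalities
\[
 \ip{\eta(0)}{z(t)-z(0)}\le F(z(t))-F(z(0))\le\ip{\eta(t)}{z(t)-z(0)}
\]
show that $F(z(t))$ has derivative $\ip{\eta(0)}{\dot z(0)}$ at $t=0$.
Differentiating $V=\Phi-\phi$ along the curve now gives
\begin{equation}\label{eq:value}
 \frac{d}{dt}V(y+tu,\vartheta)\Big|_{t=0}
 =\ip{s_x}{\dot x}-\ip{s_z}{\dot z}-\ip{u}{Ax}-\dot\phi .
\end{equation}

For $h\in\fix T_\pi$ we may take $(s,\phi)=0$, and the right side of
\eqref{eq:value} becomes $-\ip{u}{Ax}$. The left side does not depend on $h$.
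By Fact~\ref{fact:source}, $A\setS(\pi)$ is therefore a single point $p(\pi)$.
The map $p$ is semialgebraic, so it is $C^1$ after we shrink $\Omega$ again.
At a general point of $\setG$ over $\Omega$, \eqref{eq:value} becomes
\begin{equation}\label{eq:fit}
 \ip{u}{Ax-p(\pi)}=\ip{s_x}{\dot x}-\ip{s_z}{\dot z}-\dot\phi .
\end{equation}

With $\bar h=(\bar x,\bar z)$, convexity in $x$ and concavity in $z$ give
\[
 \Phi_\pi(x,\bar z)+\ip{s_z}{\bar z-z}\le\Phi_\pi(x,z)
 \le\Phi_\pi(\bar x,z)+\ip{s_x}{x-\bar x}.
\]
Since $\Phi_\pi(\bar x,z)\le V(\pi)\le\Phi_\pi(x,\bar z)$, we obtain
$|\phi|\le\norm s\,\norm{h-\bar h(\pi)}$. Under the bounds in the proposition,
$(h,\pi,s,\phi)$ thus stays in a compact set and $|\phi|\le C\norm s$. For
$\norm u\le1$, Lemma~\ref{lem:lift}(a) gives $\norm{\dot h}\le C$ and
$|\dot\phi|\le C(\norm s+|\phi|)$. Taking the supremum over such $u$ in
\eqref{eq:fit} finishes the proof. \qed

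\section{Proof of Lemma~\ref{lem:decay}}
In this appendix and the next, $\spH$ carries the inner product
$\ip{\cdot}{\cdot}_\opP$ of the parameter under consideration, and we omit the
subscript. On a closed ball of parameters, these norms are uniformly
equivalent to the original one. Put $R:=\Id-T_\pi$. From \eqref{eq:two} with
$u=0$ and the identity
$2\ip{d}{d-d^+}=\norm d^2-\norm{d^+}^2+\norm{d-d^+}^2$, we get
\begin{equation}\label{eq:diss}
 \norm{d-d^+}^2\le\nu^{-1}\big(\norm d^2-\norm{d^+}^2\big),\qquad
 0\le\ip{d}{d-d^+}\le\nu^{-1}\big(\norm d^2-\norm{d^+}^2\big).
\end{equation}
In particular, $R$ is monotone.

\medskip
\noindent\emph{Step 1 (A three-point inequality).}
Fix $\pi$ and $K\ge1$. We claim that there is $\epsilon>0$ with the following
property. If $\xi_1,\xi_2,\xi_3\in\spH$ and $\ell,\rho>0$ satisfy, for all
$i,j$,
\begin{gather}
 \norm{\xi_i}\le K,\qquad\norm{\xi_i-\xi_j}\le\ell\le\epsilon,\qquad
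 \norm{R\xi_i}\le\rho\le\epsilon\ell,\label{eq:tri1}\\
 D:=\sum_{i<j}\ip{R\xi_i-R\xi_j}{\xi_i-\xi_j}\le K\rho\ell^2,\label{eq:tri2}
\end{gather}
then
\begin{equation}\label{eq:tri3}
 |\ip{R\xi_2-R\xi_1}{\xi_2-\xi_3}|\le\rho\ell/K .
\end{equation}

Suppose not. Semialgebraic choice gives semialgebraic functions
$\xi_i(t),\ell(t),\rho(t)$ that satisfy \eqref{eq:tri1} and \eqref{eq:tri2}
with $\epsilon=t$ but violate \eqref{eq:tri3}. Let $\beta$ and $\gamma$ be the
leading Puiseux exponents of $\ell$ and $\rho$. Then $\beta\ge1$ and
$\gamma\ge\beta+1$. Write $\eta_i:=R\xi_i$. There are $\alpha\in(0,1)$ and
vectors $\bar\xi,b_i,c_i$ such that, as $t\downarrow0$,
\[
 \xi_i=\bar\xi+O(t^\alpha),\qquad
 \xi_j-\xi_i=t^\beta(b_j-b_i)+o(t^\beta),\qquad
 \eta_i=t^\gamma c_i+o(t^\gamma).
\]
These expansions may be differentiated. Each term of $D$ is nonnegative, and
hence $O(t^{\gamma+2\beta})$. Therefore
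\begin{equation}\label{eq:orth}
 \ip{c_j-c_i}{b_j-b_i}=0\qquad\text{for all }i,j.
\end{equation}

For fixed $i,j,t$, consider
$f(s):=\ip{\eta_j(s)-\eta_i(t)}{\xi_j(s)-\xi_i(t)}$. It is nonnegative by
monotonicity. We have $f(t)=O(t^{\gamma+2\beta})$, and
$f''=O(t^{\gamma+\alpha-2})$ on $[t/2,3t/2]$. Taylor's formula at $t\pm\delta$,
with $\delta:=t^{1+\beta-\alpha/2}$, gives
$|f'(t)|\le f(t)/\delta+\delta\sup|f''|=O(t^{\gamma+\beta-1+\alpha/2})$. Thus
\[
 \ip{\dot\eta_j}{\xi_j-\xi_i}+\ip{\eta_j-\eta_i}{\dot\xi_j}
 =o(t^{\gamma+\beta-1}).
\]
Sum this over $(i,j)=(1,2),(2,3),(3,1)$. Since
$\sum\ip{\eta_j-\eta_i}{\dot\xi_j}=-\sum\ip{\eta_i}{\dot\xi_j-\dot\xi_i}$,
comparison of the coefficients of $t^{\gamma+\beta-1}$ yields
\[
 \gamma\sum\ip{c_j}{b_j-b_i}=\beta\sum\ip{c_i}{b_j-b_i}.
\]
The two sums are equal by \eqref{eq:orth}, and $\gamma\ne\beta$, so both
vanish. Using \eqref{eq:orth} again,
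\[
 0=\sum\ip{c_i-c_1}{b_j-b_i}=\ip{c_2-c_1}{b_3-b_2}.
\]
The left side of \eqref{eq:tri3} is then $o(\rho\ell)$, a contradiction.

\medskip
\noindent\emph{Step 2 (Uniformity in the data).}
Let $\varphi(K,\pi)$ be the smaller of two positive quantities: half the
supremum of the $\epsilon\in(0,1]$ allowed in Step~1, and
\[
 \inf\{\norm{Rh}\mid\norm h\le K,\ \dist(h,\fix T_\pi)\ge1/K\},
\]
where $\inf\varnothing=\infty$. Then $\varphi$ is positive, semialgebraic and
nonincreasing in $K$. Take a cell decomposition, with $K$ as the last
coordinate, on whose cells $\varphi$ is continuous. Let $\Omega$ be the union
of the open cells induced in $\Pi$, and shrink it so that the fixed point
$\bar h(\pi)$ of Appendix~C is continuous.

For a closed ball $U\subset\Omega$, the function $\varphi(K,\cdot)$ is
continuous on $U$ for all large $K$. Hence $\inf_U\varphi(K,\cdot)$ is a
positive nonincreasing semialgebraic function of $K$. Consequently, there are
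$c>0$ and $\lambda\ge2$ with
\begin{equation}\label{eq:loj}
 \varphi(K,\pi)\ge cK^{-\lambda}\qquad(K\ge1,\ \pi\in U).
\end{equation}
From now on, constants may depend on $U$ and $h_0$, but not on $\pi\in U$.

The distance $\norm{h_k-\bar h(\pi)}$ is nonincreasing, so
$\norm{h_k}\le K_0$ for some $K_0\ge1$. Put $R_k:=h_k-h_{k+1}$,
$r_k:=\norm{R_k}$ and $\delta_k:=\dist(h_k,\fix T_\pi)$. The sequence $r_k$ is
nonincreasing. If $\delta_k>0$, then \eqref{eq:loj} with
$K=\max\{K_0,1/\delta_k\}$ gives $r_k\ge c'\delta_k^\lambda$. By
\eqref{eq:two},
\[
 \delta_{k+1}^2\le\delta_k^2-\nu r_k^2\le\delta_k^2-\nu c'^2\delta_k^{2\lambda}.
\]
As in \cite{BLT}, this recursion gives $\delta_k=O(k^{-1/(2\lambda-2)})$. Thus,
for some $b\in(0,1/4]$,
\begin{equation}\label{eq:diam}
 \norm{h_i-h_j}\le2\delta_m=O(m^{-b})\qquad(i,j\ge m).
\end{equation}
Finally, apply \eqref{eq:diss} to $d=h_k-h_{k+n}$ and sum over $k\ge m$. Since
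$\norm{h_m-h_{m+n}}\le nr_m$, we obtain
\begin{equation}\label{eq:sums}
 \sum_{k\ge m}\norm{R_k-R_{k+n}}^2\le\frac{n^2r_m^2}{\nu},\qquad
 \sum_{k\ge m}\ip{R_k-R_{k+n}}{h_k-h_{k+n}}\le\frac{n^2r_m^2}{\nu}.
\end{equation}

\medskip
\noindent\emph{Step 3 (Comparison across time scales).}
Put $a:=b/(8\lambda)$. We show that, for all large $m$,
\begin{equation}\label{eq:dyadic}
 r_{2m}\le\max\{r_m/4,\ m^{-1-a}\}.
\end{equation}
We may assume $\rho:=r_m\ge m^{-1-a}$. Define
\[
 g_k(n):=\ip{R_k}{h_k-h_{k+n}},\qquad
 G(n):=\frac1{mn\rho^2}\sum_{k=m}^{2m-1}g_k(n).
\]
Then $G(1)\ge r_{2m}^2/\rho^2$, so it suffices to prove $G(1)\le1/16$.

Let $n_0$ be the power of two in $[m^{1/4},2m^{1/4})$. We have
$h_k-h_{k+n_0}=\sum_{0\le j<n_0}R_{k+j}$. The first bound in \eqref{eq:sums}
and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:low}
 |G(n_0)-G(1)|\le n_0/\sqrt{\nu m}=O(m^{-1/4}).
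\end{equation}
Let $n_1$ be the least power of two with $n_1\ge n_0$ and
$n_1\rho\ge m^{-b/2}$. By \eqref{eq:diam},
\begin{equation}\label{eq:high}
 |G(n_1)|\le 2\delta_m/(n_1\rho)=O(m^{-b/2}).
\end{equation}

Now let $n$ be a power of two with $n_0\le n<n_1$. Then
$n\le m^{1+a-b/2}\le m^{1-a}$, so there are $O(\log m)$ such $n$. For
$m\le k<2m$, consider the triple $(h_k,h_{k+n},h_{k+2n})$ with
\[
 \ell:=2n\rho,\qquad K:=m^{2a},\qquad\epsilon:=2m^{-b/2}.
\]
For large $m$, \eqref{eq:tri1} holds. This $\epsilon$ is allowed in Step~1,
because $\epsilon\le cm^{-b/4}=cK^{-\lambda}$. Let $D_k$ be the quantity in
\eqref{eq:tri2} for this triple. By \eqref{eq:sums},
$\sum_kD_k=O(\ell^2)$. Hence \eqref{eq:tri2} fails for at most
$O(1/(K\rho))=O(m^{1-a})$ indices $k$. Put
\[
 \Gamma_k:=\ip{R_{k+n}-R_k}{h_{k+n}-h_{k+2n}}=g_k(n)+g_{k+n}(n)-g_k(2n).
\]
We always have $|\Gamma_k|\le\rho\ell$, and Step~1 gives
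$|\Gamma_k|\le\rho\ell/K$ whenever \eqref{eq:tri2} holds. Thus
$(m\rho\ell)^{-1}\sum_{k=m}^{2m-1}|\Gamma_k|=O(m^{-a})$. The sums of $g_k(n)$
and of $g_{k+n}(n)$ over $m\le k<2m$ differ by at most $2n$ terms, each of
modulus at most $n\rho^2$. Since $m\rho\ell=2mn\rho^2$, we conclude that
\[
 |G(2n)-G(n)|\le O(m^{-a})+n/m=O(m^{-a}).
\]
Summing over $n$ and using \eqref{eq:low} and \eqref{eq:high}, we get
$G(1)=O(m^{-a}\log m)$. This proves \eqref{eq:dyadic} for all $m\ge m_0$, with
$m_0$ independent of $\pi\in U$.

Since $a<1$, \eqref{eq:dyadic} implies
$(2m)^{1+a}r_{2m}\le\max\{m^{1+a}r_m,4\}$. Hence $m^{1+a}r_m$ is uniformly
bounded along $m=2^jm_0$. Monotonicity of $r_k$ extends the bound to all
indices. \qed

\section{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:lift} to the graph of the residual,
\[
 \setG:=\{(h,\pi,\zeta)\mid\zeta=h-T_\pi h\}.
\]
Let $\Omega$ be the intersection of the resulting generic set with those of
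Proposition~\ref{prop:eb} and Lemma~\ref{lem:decay}. It does not depend on
$h_0$. Fix $h_0$ and a closed ball $U\subset\Omega$, and keep the notation
$R_k,r_k$. By Lemma~\ref{lem:decay}, both $\sup_k\norm{h_k}$ and $\sum_kr_k$
are bounded on $U$.

\medskip
\noindent\emph{Proof of (a).}
By \eqref{eq:incl}, $(\opP-N)R_k\in M_\pi(h_{k+1})$.
Proposition~\ref{prop:eb} gives $\norm{Ax_{k+1}-p}\le Cr_k$, and
Lemma~\ref{lem:decay} bounds $r_k$.

\medskip
\noindent\emph{Proof of (b).}
The second inequality follows by summing $r_j$ over $j\ge k$. For the first,
fix $\pi\in U$ and $\norm{\dot\pi}\le1$, and put
\[
 \dot h_k:=h_k'(\pi;\dot\pi),\qquad
 T_k':=T'((h_k,\pi);\cdot\,),\qquad
 \Lambda_k:=\Lambda(h_k,\pi,R_k),\qquad
 e_k:=\dot h_k-\Lambda_k\dot\pi .
\]
The chain rule gives $\dot h_{k+1}=T_k'(\dot h_k,\dot\pi)$, with
$\dot h_0=0$. Differentiate the equation of $\setG$ along the curve of
Lemma~\ref{lem:lift}(b) in a parameter direction $\eta$. This gives
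\[
 \Lambda_k\eta-T_k'(\Lambda_k\eta,\eta)=\Lambda^\circ(h_k,\pi,R_k)\eta .
\]
The points $(h_k,\pi,R_k)$ lie in a fixed compact set, and consecutive ones
differ by $O(r_k)$. Lemma~\ref{lem:lift}(a) therefore yields, uniformly on
$U$,
\begin{equation}\label{eq:transport}
 \norm{\Lambda_k}\le C,\qquad\norm{\Lambda_{k+1}-\Lambda_k}\le Cr_k,\qquad
 \norm{T_k'(\Lambda_k\eta,\eta)-\Lambda_k\eta}\le Cr_k\norm\eta .
\end{equation}

Let $u\in\spY$ with $\norm u\le1$, and put $\eta:=\dot\pi+(u,0)$. The points
$(h_k+t\dot h_k,\pi+t\dot\pi)$ and $(h_k+t\Lambda_k\eta,\pi+t\eta)$ have the
same hyperparameter, so \eqref{eq:two} applies to them. Divide it by $t^2$ and
let $t\downarrow0$. Since $\opP$ is continuous in $\vartheta$, we obtain
\begin{equation}\label{eq:lin}
 \norm{d_k^+}^2+\nu\norm{d_k-d_k^+}^2\le\norm{d_k}^2-2\ip{u}{A\Xi d_k^+},
\end{equation}
where, by \eqref{eq:transport},
\begin{equation}\label{eq:dk}
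\begin{aligned}
 d_k&:=\dot h_k-\Lambda_k\eta=e_k-\Lambda_k(u,0),\\
 d_k^+&:=\dot h_{k+1}-T_k'(\Lambda_k\eta,\eta)=e_{k+1}-\Lambda_k(u,0)+O(r_k).
\end{aligned}
\end{equation}
For $u=0$, these relations give
\begin{equation}\label{eq:quasi}
 \norm{e_{k+1}}\le\norm{e_k}+Cr_k .
\end{equation}
Hence $e_k$ and $\dot h_k$ are bounded, uniformly in $k$, in $\pi\in U$ and in
$\norm{\dot\pi}\le1$. Integration along segments in $U$ proves the Lipschitz
bound, which passes to the limit $h^\diamond$.

\medskip
\noindent\emph{Proof of (c).}
By positive homogeneity, we may again take $\norm{\dot\pi}\le1$. By
\eqref{eq:quasi} and $\sum_kr_k<\infty$, the sequence $\norm{e_k}$ converges.
Then \eqref{eq:lin} with $u=0$ gives $e_{k+1}-e_k\to0$.

For any fixed $u$ with $\norm u\le1$, \eqref{eq:dk} now shows that $d_k$ is
bounded and $d_k-d_k^+\to0$. Hence \eqref{eq:lin} gives
$\limsup_k\ip{u}{A\Xi d_k^+}\le0$, and so
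\[
 \limsup_{k\to\infty}\ip{u}{A\Xi e_{k+1}}
 \le\limsup_{k\to\infty}\ip{u}{A\Xi\Lambda_k(u,0)}\le C\norm u^2 .
\]
Replace $u$ by $\pm tu$, divide by $t$, and let $t\downarrow0$. This proves
$A\Xi e_k\to0$. Since $\Lambda_k\to\Lambda_\infty:=\Lambda(h^\diamond,\pi,0)$,
we obtain
\[
 Ax_k'(\pi;\dot\pi)=A\Xi\dot h_k\to A\Xi\Lambda_\infty\dot\pi .
\]

To identify the limit, take the curve of Lemma~\ref{lem:lift}(b) through
$(h^\diamond,\pi,0)$. It satisfies $h(t)\in\fix T_{\pi+t\dot\pi}$, and hence
$A\Xi h(t)=p(\pi+t\dot\pi)$. Differentiation at $t=0$ gives
$A\Xi\Lambda_\infty\dot\pi=Dp(\pi)\dot\pi$.

At almost every $\pi$, all the maps $h_k$ are differentiable, and their
Jacobians are locally uniformly bounded by (b). The Sobolev convergence
follows by dominated convergence.

\medskip
\noindent\emph{Proof of (d).}
Apply a left inverse of $A$ to (a) and (c).

\medskip
\noindent\emph{Proof of (e).}
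The proximity operators in $T$ are now piecewise affine
\cite[Proposition~12.30]{RW}, so $T$ is piecewise affine in $(h,y)$. Choose a
finite hyperplane arrangement that refines its pieces. The map
$T'((h,y);\cdot\,)$ depends only on the relatively open cell containing
$(h,y)$. For fixed $y\in\Omega$ and $\dot y$, the maps
$F_k:=T_k'(\,\cdot\,,\dot y)$ therefore form a finite family, and
$\dot h_{k+1}=F_k\dot h_k$. Each $F_k$ is averaged nonexpansive, by passing to
the limit in \eqref{eq:two} with $u=0$. By \eqref{eq:transport}, every member
of the family that occurs infinitely often fixes $\Lambda_\infty\dot y$.

We use the following consequence of \cite[Theorem~1]{EKN}. If finitely many
averaged nonexpansive maps of a Euclidean space have a common fixed point and
are applied in any order, each infinitely often, then the iterates converge.
After finitely many steps are discarded, this applies to $(\dot h_k)$, which
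thus converges. By (b) and dominated convergence, $(h_k)$ is a Cauchy sequence
in $W^{1,q}$ on the interior of each closed ball in $\Omega$. Its limit is
$h^\diamond$. \qed

\end{document}
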